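# A Short Proof of the Realization Theorem for Quantum Colored Noise with an Integrable Rational Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of a theorem of Xue et al.: every nonnegative, integrable, rational power spectral density is the spectrum of a linear combination of the modes of a passive linear quantum system driven by one vacuum field. Integrability is implicit in the original statement and is necessary. The system is written down directly from the poles of the spectrum as a cascade of cavities, and a dimension count supplies the linear combination. No Lyapunov equation, controllability argument, matrix factorization or physical realizability theorem is used, and repeated poles and real zeros need no separate treatment. With several vacuum fields, the construction also covers positive semidefinite rational matrix spectra with integrable entries.

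**Keywords:** Non-Markovian quantum systems; Quantum colored noise; Linear quantum systems; Cascaded cavities; Pseudomodes.

## 1 Introduction

Filtering and feedback for open quantum systems are best understood when the environment is a quantum white noise [2,3]. Many environments have memory, however, and their spectra are not flat. A common remedy is to replace such an environment by finitely many damped oscillators, called an ancillary system or a set of pseudomodes, so that the enlarged system is again Markovian.

Xue, Nguyen, James, Shabani, Ugrinovskii and Petersen [1, Section 3.3] showed that this replacement can reproduce a rational spectrum exactly. Their proof puts a stable spectral factor in companion form and uses controllability to obtain a positive definite solution of a Lyapunov equation. It then factors that solution, changes coordinates, and appeals to a physical realizability theorem.

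The same question has been studied for pseudomodes. Huang, Park, Chan and Lin [4] gave a sufficient condition in the form of a matrix inequality. Müller and Strunz [5] proved existence for distinct poles, using spectral factorization, partial fractions and the diagonalization of a positive matrix of Cauchy type. Yuge [6] allows repeated poles and obtains existence from the positive-real lemma. He also shows, through an inverse spectral theorem for Jacobi matrices, that minimal single-channel realizations share a chain determined by the poles alone. A further single-channel version is given by Trowbridge [7, Proposition 12]. We have not seen the proof of that proposition, so our comparison does not extend to it and an overlap cannot be excluded.

The existence proofs in [1,4–6] start from a model with the correct spectrum and look for coordinates in which it is physical. In this paper we reverse the order. We start from a system that is physical by construction and has the correct poles. Only the output coefficients then remain to be chosen, and these are subject to no physical constraint. The search for coordinates is thereby replaced by the observation that $n$ explicit rational functions are linearly independent.

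The ingredients are classical. Cascaded quantum systems are due to Gardiner and Carmichael [8,9], and Nurdin and Petersen [10,11] used cavity cascades to realize passive input-output maps. The rational functions that appear below are the Takenaka–Malmquist functions [12,13], although we do not need their orthogonality. Their state-space form is known in classical systems theory as a triangular input normal pair [14]. What we offer is the resulting short proof of the theorem of [1].

Section 2 recalls the model and computes its spectrum. Section 3 contains the theorem, its proof and examples. Matrix spectra are treated in Section 4, and Section 5 concludes.

## 2 A brief review of the linear ancillary system model

### 2.1 Quantum stochastic differential equation

Let $a=[a_1,\dots,a_n]^T$ be a vector of annihilation operators with $[a_j,a_k^\dagger]=\delta_{jk}$ and $[a_j,a_k]=0$. Let $B$ be a vector of $m$ independent quantum Wiener processes in the vacuum state, so that $dB_j\,dB_k^\dagger=\delta_{jk}\,dt$ and the other Itô products vanish.

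As in [1], a *linear quantum system* is specified by a Hamiltonian $a^\dagger\Omega a$ and a coupling operator $Na$, where $\Omega\in\mathbb C^{n\times n}$ is Hermitian and $N\in\mathbb C^{m\times n}$ is arbitrary. Its equation of motion is

$$
da=Fa\,dt+G\,dB,\qquad F=-i\Omega-\tfrac12N^\dagger N,\qquad G=-N^\dagger. \tag{1}
$$

The system is *stable* if all eigenvalues of $F$ have negative real part. The colored noise is represented by

$$
c(t)=Ha(t),\qquad H\in\mathbb C^{r\times n}. \tag{2}
$$

This operator enters the interaction Hamiltonian with the principal system. It is not an output field, and any matrix $H$ is allowed.

### 2.2 Power spectral density

**Definition 1.** The power spectral density of a stationary process $c$ is

$$
S_c(\omega)=\int_{-\infty}^{\infty}\langle c(t+\tau)c^\dagger(t)\rangle\,e^{i\omega\tau}\,d\tau .
$$

For a stable system, put $\xi(t)=He^{Ft}G$ for $t\ge0$ and $\xi(t)=0$ for $t<0$. The stationary process (2) is $c(t)=\int_{-\infty}^t\xi(t-\theta)\,dB(\theta)$, and the Itô rule gives

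$$
\langle c(t+\tau)c^\dagger(t)\rangle=\int_{-\infty}^{\infty}\xi(\tau+\theta)\,\xi(\theta)^\dagger\,d\theta .
$$

Since $\xi$ decays exponentially, Fubini's theorem yields

$$
S_c(\omega)=\Gamma(\omega)\Gamma(\omega)^\dagger,\qquad 
\Gamma(\omega)=\int_0^\infty\xi(t)e^{i\omega t}\,dt=H(-i\omega I-F)^{-1}G. \tag{3}
$$

## 3 A cascade model for non-Markovian environments

### 3.1 Preliminary remarks

The theorem in [1] is stated for rational spectra $S\ge0$, with no mention of integrability. That condition is implicit in its proof, which takes the spectral factor to be stable and strictly proper. It cannot be omitted: the process (2) has finite power, so it cannot have the flat spectrum $S\equiv1$, for example. We therefore state the result as an equivalence. For a rational function, integrability on $\mathbb R$ means that there is no real pole and that the decay at infinity is $O(\omega^{-2})$.

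### 3.2 Realization of a scalar rational spectrum

**Theorem 2.** *Let $S$ be a scalar rational function that is nonnegative on the real line. The following are equivalent.*

1. *$S$ is integrable on $\mathbb R$.*
2. *There are a stable linear quantum system (1) with $m=1$ and a row $H\in\mathbb C^{1\times n}$ such that $c=Ha$ has power spectral density $S$.*

The system will be a row of cavities, one for each conjugate pair of poles of $S$. Each cavity is driven by the field leaving the previous one.

**Proof of Theorem 2.** For a stable system, the function $\Gamma$ in (3) is continuous on $\mathbb R$ and is $O(1/|\omega|)$ at infinity, so $S_c$ is integrable. Conversely, let $S$ be integrable. If $S\equiv0$, take any damped cavity and $H=0$. Assume from now on that $S\not\equiv0$.

*Step 1: pair the roots.* Since $S$ is real on $\mathbb R$, its nonreal zeros and poles occur in conjugate pairs of equal multiplicity. Its real zeros have even order because $S\ge0$, and it has no real poles because it is integrable. Keeping one member of each pair, and half of each real zero, we obtain

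$$
S(\omega)=\left|\frac{p(\omega)}{q(\omega)}\right|^2\quad(\omega\in\mathbb R),\qquad 
q(\omega)=\prod_{k=1}^n(\omega-\lambda_k). \tag{4}
$$

Here $p$ is a polynomial and the $\lambda_k=\omega_k-\tfrac i2\gamma_k$, with $\omega_k\in\mathbb R$ and $\gamma_k>0$, are the poles in the lower half-plane. Integrability gives $\deg p<n$.

*Step 2: write down the cascade.* Set

$$
N=[\sqrt{\gamma_1},\dots,\sqrt{\gamma_n}],\qquad 
\Omega_{kj}=\omega_k\delta_{kj}+\tfrac i2\operatorname{sgn}(j-k)\sqrt{\gamma_k\gamma_j}. \tag{5}
$$

The matrix $\Omega$ is Hermitian, so (5) defines a linear quantum system. By (1),

$$
F_{kk}=-i\lambda_k,\qquad F_{kj}=-\sqrt{\gamma_k\gamma_j}\ \ (j<k),\qquad F_{kj}=0\ \ (j>k).
$$

Thus $F$ is triangular with $\operatorname{Re}F_{kk}=-\gamma_k/2<0$, and the system is stable.

Let $x=(-i\omega I-F)^{-1}G$ and $y_k=1+\sum_{j<k}\sqrt{\gamma_j}\,x_j$. Row $k$ of $(-i\omega I-F)x=G$ reads $-i(\omega-\lambda_k)x_k=-\sqrt{\gamma_k}\,y_k$. Since $\lambda_k+i\gamma_k=\bar\lambda_k$, it follows that

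$$
y_{k+1}=y_k+\sqrt{\gamma_k}\,x_k=\frac{\omega-\bar\lambda_k}{\omega-\lambda_k}\,y_k .
$$

As $y_1=1$, we obtain

$$
x_k(\omega)=\frac{-i\sqrt{\gamma_k}}{\omega-\lambda_k}\prod_{j<k}\frac{\omega-\bar\lambda_j}{\omega-\lambda_j},\qquad k=1,\dots,n. \tag{6}
$$

*Step 3: count dimensions.* The functions (6) belong to the $n$-dimensional space

$$
V=\{u/q:\ u\text{ is a polynomial with }\deg u<n\}.
$$

No cancellation occurs in (6), because the zeros lie in the upper half-plane and the poles in the lower one. Hence $x_k$ has a pole at $\lambda_k$ of higher order than any of $x_1,\dots,x_{k-1}$ has there, and it is not in their span. So $x_1,\dots,x_n$ is a basis of $V$.

In particular, $p/q=\sum_kh_kx_k$ for some $h_k\in\mathbb C$. With $H=[h_1,\dots,h_n]$ we have $\Gamma=Hx=p/q$, and (3) and (4) give $S_c=S$. $\square$

**Remark 3.** For $S\not\equiv0$, the number of oscillators is the least possible among stable systems. Indeed, $S$ has $2n$ poles counted with multiplicity. By (3) and Cramer's rule, the spectrum of a stable system with $n'$ oscillators has at most $2n'$ poles.

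**Remark 4.** The coefficients $h_k$ can be computed by polynomial division, as in the classical interpolation series [12,13]. Let $q_k=\prod_{j>k}(\omega-\lambda_j)$ and $p_0=p$. For $k=1,\dots,n$, put

$$
\beta_k=\frac{p_{k-1}(\bar\lambda_k)}{q_k(\bar\lambda_k)},\qquad 
p_k=\frac{p_{k-1}-\beta_kq_k}{\omega-\bar\lambda_k}.
$$

The division is exact and $\deg p_k<n-k$, so $p_n=0$. Iterating the identity

$$
\frac{p_{k-1}}{q_{k-1}}=\frac{\beta_k}{\omega-\lambda_k}+\frac{\omega-\bar\lambda_k}{\omega-\lambda_k}\,\frac{p_k}{q_k}
$$

and comparing with (6) gives $h_k=i\beta_k/\sqrt{\gamma_k}$.

### 3.3 An illustrative example: Lorentzian noise and a double pole

Fix $\omega_0\in\mathbb R$ and $\gamma>0$, and let

$$
S_0(\omega)=\frac{\gamma^2/4}{\gamma^2/4+(\omega-\omega_0)^2}.
$$

**Corollary 5.** *Consider the cascade (5) with all $\omega_k=\omega_0$ and all $\gamma_k=\gamma$. For $n=1$, the process $-\frac{\sqrt\gamma}{2}a_1$ has spectrum $S_0$. For $n=2$, the process $\frac{\sqrt\gamma}{4}(a_1-a_2)$ has spectrum $S_0^2$, and the process $\frac{\sqrt\gamma}{4}(a_1+a_2)$ has spectrum $S_0(1-S_0)$.*

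**Proof.** Put $\lambda=\omega_0-i\gamma/2$. By (6), the three transfer functions are

$$
\frac{i\gamma/2}{\omega-\lambda},\qquad \frac{\gamma^2/4}{(\omega-\lambda)^2},\qquad \frac{-i\gamma(\omega-\omega_0)/2}{(\omega-\lambda)^2}.
$$

Their squared moduli are the stated spectra. $\square$

The first case is the Lorentzian model of [1]. The other two have double poles, and the last also has a real zero.

## 4 Application to matrix-valued spectra

It is remarked in [1] that the theorem extends to the matrix case. We now prove such an extension without invoking a matrix spectral factorization theorem. The reduction to single columns, by Gaussian elimination and reflection of poles, follows the opening steps of Ephremidze's proof of that theorem [15].

**Theorem 6.** *Let $S\not\equiv0$ be an $r\times r$ rational matrix function that is positive semidefinite on $\mathbb R$ and has integrable entries. Let $m$ be its rank at all but finitely many frequencies. Then $S$ is the power spectral density of a process (2) of a stable system (1) consisting of $m$ cascades, each driven by its own field. No stable system with fewer than $m$ fields has this spectrum.*

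**Proof.** Pointwise statements below are understood for real $\omega$ outside a finite set.

Since $S\ge0$ and $S\not\equiv0$, some diagonal entry $S_{kk}$ is not identically zero. By Step 1, $S_{kk}=|f|^2$ with $f$ rational. With $e_k$ the $k$th coordinate vector, put

$$
w=\frac{Se_k}{f},\qquad R=S-ww^\dagger=S-\frac{Se_ke_k^\dagger S}{S_{kk}}.
$$

The Cauchy–Schwarz inequality $|v^\dagger Se_k|^2\le(v^\dagger Sv)\,S_{kk}$ gives $0\le R\le S$. So $R$ is again rational, positive semidefinite and integrable. Its kernel contains both $\ker S$ and $e_k\notin\ker S$, and $S-R$ has rank one, so $R$ has rank $m-1$. Repeating this step, we obtain rational columns $w_1,\dots,w_m$ with

$$
S=\sum_{j=1}^m w_jw_j^\dagger .
$$

Fix $j$. Since $\|w_j\|^2\le\operatorname{tr}S$ is integrable, we can write $w_j=p/q$, where $q$ is a monic scalar polynomial without real roots and $p$ is a column of polynomials of smaller degree. Replace each root of $q$ in the upper half-plane by its conjugate. This leaves $|q|$, and hence $w_jw_j^\dagger$, unchanged on $\mathbb R$.

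Steps 2 and 3 now give a cascade, depending only on $q$, whose functions (6) span every entry of $w_j$. Hence $w_j$ is the transfer function of this cascade for a suitable output matrix $H_j$ with $r$ rows.

Take the direct sum of the $m$ cascades and set $H=[H_1,\dots,H_m]$. Then $\Gamma=[w_1,\dots,w_m]$, and (3) gives $S_c=S$. Finally, (3) shows that the rank of a spectrum never exceeds the number of fields. $\square$

We do not claim that the number of oscillators in Theorem 6 is minimal.

## 5 Conclusions

We have proved the realization theorem of [1] under the necessary assumption that the nonnegative rational spectrum is integrable. The proof consists of pairing roots, solving one triangular system and counting dimensions. The poles of the spectrum determine the cavities through (5), while its zeros and overall scale affect only the output row $H$. Positive semidefinite rational matrix spectra with integrable entries are realized by placing several such cascades side by side.
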